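# Nested Minibatch Couplings at High Resolution: Sharp Batch Sizes and Outer Matching without Inner Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close a minibatch of $B$ point clouds, each with $N$ points in $\mathbb R^d$, comes to the Wasserstein-on-Wasserstein (WoW) optimum. The source is Gaussian noise around a reference cloud, and the target is any law of clouds in the unit ball. For $d\ge2$, $\eta>0$ and $\log 2B\le N^{1-\eta}$, the worst-case excess cost has exact order
$$\Big(\frac1N\sum_{\log 2B\le k\le N}k^{-4/d}\Big)^{1/2}.$$
In dimensions two and three, the batch size that removes a prescribed fraction of this excess is therefore independent of the resolution. From dimension four on, it is at least stretched exponential in $N$. A one-sided Chamfer cost with precomputed weights attains the rate without the $B^2$ inner transport problems of exact outer matching. For fixed batch size and noise level, it asymptotically selects the same shapes as exact matching, whereas lazy linear matching can lose a fixed fraction of the gain.

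## 1 Introduction

Flow matching learns a velocity field from coupled samples of a source and a target distribution [17]. Since cheap couplings tend to give straighter flows, the samples are often paired by minibatch optimal transport (OT) [22, 24]. For point clouds, the coupling has two levels: an outer plan pairs the clouds, and an inner plan pairs their points [12, 16]. Piening, Duong and Steidl [20] show that every such nested coupling induces a flow on the WoW space. Its kinetic energy lies between the squared WoW distance and the coupling cost.

In practice, the outer plan is computed on a batch of $B$ clouds. Exact outer matching then takes $B^2$ inner OT solves per training step. The lazy linear Wasserstein (LLW) cost of [20] avoids these solves, but its guarantee requires a source in a small neighbourhood of one reference cloud. In their ShapeNet experiment, $B=8$ and $N=512$, so eight samples are matched in a space of dimension $1536$. Generic bounds for empirical measures [10] become informative only when $B$ is exponential in this dimension. Nevertheless, the outer plan measurably improves few-step generation.

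In this work, we ask what happens as the resolution grows: *how large must the batch be to approach the WoW optimum, and are the inner solves needed to find the outer plan?* Known sharp rates for minibatch OT fix a finite target and let $B\to\infty$ [3, 15], so they leave the dependence on resolution and dataset open. Appendix B discusses these and other related results.

Our **contributions** are the following.

- We construct a *lazy dual* outer cost that needs no online inner solve. In every dimension $d\ge2$, it asymptotically reproduces exact outer matching (Theorem 3.2). LLW fails to do so already for two shapes (Proposition 3.3).
- We find the worst-case excess cost of nested minibatch OT jointly in $N$ and $B$, with matching upper and lower bounds (Theorem 4.1). The lazy dual cost attains it.
- For $d\le3$, we show that a batch size independent of $N$ captures any prescribed fraction of the WoW gain, on every target that does not concentrate on one shape (Corollary 4.2).

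The proofs are collected in Appendix A.

## 2 Couplings between Point Clouds

Throughout, $d\ge2$ and $\sigma>0$ are fixed, and $N\ge3$. Constants $c,C>0$, including those hidden in $\asymp$, depend only on $d$ and $\sigma$ unless a subscript indicates otherwise. We write $\mathbb B_r(x)$ for closed balls, $\mathbb B_r=\mathbb B_r(0)$ and $\mathbb B=\mathbb B_1$.

### 2.1 Source and Target Metameasures

We identify a cloud $\mathbf x=(x_1,\dots,x_N)$ with its empirical measure, so that
$$W_2^2(\mathbf x,\mathbf y)=\min_{P\in S_N}\frac1N\sum_{i=1}^N|x_i-y_{P(i)}|^2 .$$
The source metameasure $\boldsymbol\mu$ is the law of the cloud $\mathbf X$ with points
$$X_i=a_i+\sigma Z_i,\qquad a_i\in\mathbb B,\qquad Z_i\overset{\rm iid}\sim\mathcal N(0,I_d).$$
This is barycentric noise if $\mathbf a$ is a barycenter of the data, and pure noise if $\mathbf a=0$. All our estimates are uniform in $\mathbf a$. A *target* $\boldsymbol\nu$ is any law of $N$-point clouds in $\mathbb B$. The squared WoW distance is
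$$\mathbf W_2^2(\boldsymbol\mu,\boldsymbol\nu)=\min\big\{\mathbb E\,W_2^2(\mathbf X,\mathbf Y):\ \mathbf X\sim\boldsymbol\mu,\ \mathbf Y\sim\boldsymbol\nu\big\}.$$
We call $\boldsymbol\nu$ *$\delta$-spread* if two independent samples satisfy $\mathbb P(W_2(\mathbf Y,\mathbf Y')\ge\delta)\ge\delta$.

The mean measure of the source and the fluctuation of a cloud around it are
$$\bar\mu=\frac1N\sum_{i=1}^N\mathcal N(a_i,\sigma^2I_d),\qquad D_{\mathbf x}f=\frac1N\sum_{i=1}^Nf(x_i)-\int f\,d\bar\mu .$$

### 2.2 Minibatch Outer Plans

A batch consists of independent clouds $\mathbf X^1,\dots,\mathbf X^B\sim\boldsymbol\mu$ and $\mathbf Y^1,\dots,\mathbf Y^B\sim\boldsymbol\nu$. An *outer rule* selects a permutation $\tau\in S_B$ from the batch, possibly at random. This includes fractional plans by Birkhoff's theorem. With exact inner plans on the $B$ selected pairs, the coupling cost is
$$\mathcal C(\tau)=\mathbb E\,\frac1B\sum_{b=1}^BW_2^2(\mathbf X^b,\mathbf Y^{\tau(b)}).$$
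Other inner plans can only increase it. A uniformly chosen pair couples $\boldsymbol\mu$ and $\boldsymbol\nu$, so $\mathcal C(\tau)\ge\mathbf W_2^2(\boldsymbol\mu,\boldsymbol\nu)$.

We denote by $\mathcal C^{\rm ind}$ the cost of $\tau=\mathrm{id}$. The exact rule $\tau_{\rm W}$ minimizes the sum and has cost $\mathcal C_B^{\rm W}$. The *gain* of a rule is $\mathcal C^{\rm ind}-\mathcal C(\tau)$, and its *excess* is $\mathcal C(\tau)-\mathbf W_2^2(\boldsymbol\mu,\boldsymbol\nu)$. By [20, Section 2.3], the excess also bounds the excess kinetic energy of the induced flow.

## 3 Lazy Dual Outer Matching

### 3.1 Constructing the Outer Cost

Let $\mathcal K$ be the set of convex $1$-Lipschitz functions on $\mathbb R^d$ that vanish at $0$. For $\mu\in\mathcal P_2(\mathbb R^d)$ and $\nu$ supported in $\mathbb B$, Kantorovich duality reads
$$W_2^2(\mu,\nu)=\int|x|^2d\mu+\int|y|^2d\nu-2\min_{\phi\in\mathcal K}\Big(\int\phi\,d\mu+\int\phi^*d\nu\Big).\tag{1}$$
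For $\mu=\bar\mu$ and a target cloud $\mathbf y$, the minimizer $\phi_{\mathbf y}$ is unique, and $\nabla\phi_{\mathbf y}$ pushes $\bar\mu$ to $\mathbf y$. It has the form $\phi_{\mathbf y}(x)=\max_j\{\langle x,y_j\rangle-\phi_{\mathbf y}^*(y_j)\}$. With the weights $w_j=|y_j|^2-2\phi_{\mathbf y}^*(y_j)$, we define the *lazy dual cost*
$$\mathrm{LD}(\mathbf x,\mathbf y)=\frac1N\sum_{i=1}^N\min_j\big(|x_i-y_j|^2-w_j\big)+\frac1N\sum_{j=1}^Nw_j .$$
The rule $\tau_{\rm LD}$ minimizes the total lazy dual cost of the batch, and $\mathcal C_B^{\rm LD}=\mathcal C(\tau_{\rm LD})$.

The weights come from one semidiscrete OT problem per data cloud, solved before training. Afterwards, an evaluation takes $O(N^2)$ operations by direct search, as for the Chamfer distance.

By (1), the lazy dual cost is the first-order expansion of $W_2^2(\cdot,\mathbf y)$ at $\bar\mu$:
$$\mathrm{LD}(\mathbf x,\mathbf y)=W_2^2(\bar\mu,\mathbf y)+D_{\mathbf x}\big(|\cdot|^2-2\phi_{\mathbf y}\big).\tag{2}$$
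Its remainder $R_{\mathbf y}(\mathbf x)=\frac12\big(W_2^2(\mathbf x,\mathbf y)-\mathrm{LD}(\mathbf x,\mathbf y)\big)$ is nonnegative. Terms that depend only on $\mathbf y$ do not affect the outer plan, so we also consider the centred remainder $\tilde R_{\mathbf y}=R_{\mathbf y}-\mathbb ER_{\mathbf y}(\mathbf X)$.

**Proposition 3.1.** *There is a constant $C_0$ such that*
$$\mathbb E\sup_{\mathbf y\in\mathbb B^N}R_{\mathbf y}(\mathbf X)\le\varepsilon_N:=C_0\,N^{-2/d}(\log N)^{C_0}.\tag{3}$$
*Moreover, for all $\mathbf y\in\mathbb B^N$ and $2\le k\le N$,*
$$\|\tilde R_{\mathbf y}(\mathbf X)\|_{L^k}\le C\sqrt{k/N}\,\big(\varepsilon_N^{1/4}+(k/N)^{1/6}\big).\tag{4}$$

No regularity of the target is assumed. In particular, the clouds may lie on curves or surfaces.

### 3.2 Comparing Outer Plans

**Wasserstein Couplings.** The only term in (2) that links source and target is $D_{\mathbf x}\phi_{\mathbf y}$, which has size $N^{-1/2}$. The pairing is decided on this scale, and the centred remainder is of smaller order.

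**Theorem 3.2.**

1. *For every target and every $B$, with $\beta=\log(2B)/N$,*
$$0\le\mathcal C_B^{\rm LD}-\mathcal C_B^{\rm W}\le C\min\Big\{\varepsilon_N,\ \sqrt\beta\,\big(\varepsilon_N^{1/4}+\beta^{1/6}\big)\Big\}.$$
2. *For fixed $B$ and $\delta>0$, uniformly over all targets,*
$$\mathbb P\Big(\max_bW_2\big(\mathbf Y^{\tau_{\rm LD}(b)},\mathbf Y^{\tau_{\rm W}(b)}\big)\ge\delta\Big)\to0\qquad(N\to\infty).$$
3. *For $\delta$-spread targets, $B\ge2$ and $N\ge N_\delta$, we have $\mathcal C^{\rm ind}-\mathcal C_B^{\rm W}\ge c_\delta N^{-1/2}$. Uniformly over these targets,*
$$\frac{\mathcal C^{\rm ind}-\mathcal C_B^{\rm LD}}{\mathcal C^{\rm ind}-\mathcal C_B^{\rm W}}\to1\qquad(N\to\infty).$$
*This holds for each fixed $B\ge2$, and uniformly in $B\ge2$ if $d\le3$.*

**Lazy Linear Couplings.** LLW fixes an ordering of every data cloud before training and uses the squared Euclidean distance of ordered clouds as its outer cost. Let $\mathcal C_B^{\rm LLW}$ be the cost of this rule with exact inner plans, as in the ShapeNet experiment of [20]. The rule sees only linear functions of the noise. This limits its gain however the orderings are chosen.

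**Proposition 3.3.** *Let $\boldsymbol\nu$ be uniform on two clouds $\mathbf y^\pm$. Assume that $\mathbf a\to\alpha$ and $\mathbf y^\pm\to\nu^\pm$ weakly as $N\to\infty$, with $\nu^+\ne\nu^-$. Let $f$ be the difference of the Brenier potentials from $\alpha*\mathcal N(0,\sigma^2I_d)$ to $\nu^+$ and $\nu^-$. Then, for fixed $B\ge2$,*
$$\limsup_{N\to\infty}\frac{\mathcal C^{\rm ind}-\mathcal C_B^{\rm LLW}}{\mathcal C^{\rm ind}-\mathcal C_B^{\rm W}}\le\left(\frac{\sigma^2\int|\mathbb E\nabla f(a+\sigma Z)|^2\,d\alpha(a)}{\int\operatorname{Var}f(a+\sigma Z)\,d\alpha(a)}\right)^{1/2}.$$
*The right-hand side is less than one unless $\nu^+$ is a translate of $\nu^-$. It is zero for pure noise and shapes with equal means.*

This is consistent with the local exactness of LLW in [20], where $N$ is fixed and the noise tends to zero.

## 4 Batch Size and Resolution

We now compare minibatch plans with the WoW optimum itself. Define
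$$\Omega(N,B)=\Big(\frac1N\sum_{\log 2B\le k\le N}k^{-4/d}\Big)^{1/2}.$$
For $\log2B\le N/4$, we have
$$\Omega(N,B)\asymp\begin{cases}N^{-1/2}(\log 2B)^{-1/2},&d=2,\\ N^{-1/2}(\log 2B)^{-1/6},&d=3,\\ N^{-1/2}\sqrt{\log(N/\log 2B)},&d=4,\\ N^{-2/d},&d\ge5.\end{cases}$$

**Theorem 4.1.**

1. *Let $0<\eta<1$ and $\log2B\le N^{1-\eta}$. Then every target satisfies*
$$\mathcal C_B^{\rm W}-\mathbf W_2^2(\boldsymbol\mu,\boldsymbol\nu)\le\mathcal C_B^{\rm LD}-\mathbf W_2^2(\boldsymbol\mu,\boldsymbol\nu)\le C_\eta\,\Omega(N,B).$$
*For $d\le3$, the upper bound $C\big(N^{-1/2}(\log 2B)^{1/2-2/d}+\varepsilon_N\big)$ holds for all $B$.*

2. *There is $c_0>0$ such that, whenever $\log 2B\le c_0N$, some target satisfies*
$$\mathcal C(\tau)-\mathbf W_2^2(\boldsymbol\mu,\boldsymbol\nu)\ge c\,\Omega(N,B)$$
*for every outer rule with batch size $B$.*

The case $B=1$ is the independent outer plan. Suppose we want to reduce its worst-case excess to a small fixed fraction $\theta$, at large $N$. For $d=2$, this takes $\log B\asymp\theta^{-2}$, and for $d=3$ it takes $\log B\asymp\theta^{-6}$. For $d=4$ it requires $\log 2B\ge N^{1-C\theta^2}$, and for $d\ge5$ it requires $\log 2B\ge c_0N$.

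In low dimensions, the conclusion also holds relative to the gain available on each individual target. Dividing the bound in Theorem 4.1(1) by the one in Theorem 3.2(3) gives the following.

**Corollary 4.2.** *Let $d\in\{2,3\}$, let $\boldsymbol\nu$ be $\delta$-spread, and let $N\ge N_\delta$. Then*
$$c_\delta N^{-1/2}\le\mathcal C^{\rm ind}-\mathbf W_2^2(\boldsymbol\mu,\boldsymbol\nu)\le CN^{-1/2},$$
*and for every $B$,*
$$\frac{\mathcal C^{\rm ind}-\mathcal C_B^{\rm LD}}{\mathcal C^{\rm ind}-\mathbf W_2^2(\boldsymbol\mu,\boldsymbol\nu)}\ge1-C_\delta\Big((\log 2B)^{1/2-2/d}+\sqrt N\,\varepsilon_N\Big),$$
*where $\sqrt N\varepsilon_N\to0$.*

## 5 Conclusion

At high resolution, a fixed-size outer matching correlates the fluctuation of the noise cloud with the Brenier potentials of the data. These potentials can be precomputed, which removes the inner solves from the outer problem. For $d\le3$, finitely many potentials approximate all others on the relevant scale, so the batch need not grow with $N$. For $d\ge4$, fine spatial scales dominate the worst case, and small batches cannot use them.

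The results have several limitations. They concern isotropic Gaussian noise with fixed $\sigma$, and we do not track the constants as $\sigma\to0$. The lower bound concerns the coupling cost rather than the kinetic energy, and its target depends on $N$ and $B$. We report no experiments, so the accuracy of the lazy dual cost at practical resolutions remains to be measured.

## A Background and Proofs

Let $p$ be the density of $\bar\mu$. Both $p$ and the density of each $X_i$ lie between the fixed envelopes
$$p_-(x)=c\,e^{-(|x|+1)^2/(2\sigma^2)},\qquad p_+(x)=C\,e^{-(|x|-1)_+^2/(2\sigma^2)}.$$
Moreover,
$$\nabla\log p(x)=-\frac{x-m(x)}{\sigma^2}\qquad\text{with } m(x)\in\mathbb B.\tag{5}$$
We abbreviate $D=D_{\mathbf X}$. For $\phi\in\mathcal K$, set $\omega_r^\phi(x)=\operatorname{diam}\partial\phi(\mathbb B_r(x))\le2$. At points of differentiability,
$$\phi(x+v)\le\phi(x)+\langle\nabla\phi(x),v\rangle+|v|\,\omega^\phi_{|v|}(x).\tag{6}$$

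The following estimate replaces smoothness of the potentials. It is a variant of the estimates in [5], and we include a short proof.

**Lemma A.1.** *For every $\phi\in\mathcal K$, every unit cube $U$ and every $r>0$, we have $\int_U\omega^\phi_r\,dx\le Cr$. Consequently, $\int\omega_r^\phi\,d\bar\mu\le Cr$.*

*Proof.* We may assume $r\le1$. Subtract from $\phi$ a supporting affine function at $x$ to obtain a convex $u\ge0$ with $u(x)=0$. Let $M(s)$ be the mean of $u$ on $\partial\mathbb B_s(x)$. Then $M$ is convex, $M(0)=0$, and $M'(s)=c_ds^{1-d}\Delta\phi(\mathbb B_s(x))$ for almost every $s$. Hence $M(4r)\le Cr^{2-d}\Delta\phi(\mathbb B_{4r}(x))$.

Since $u$ is nonnegative and subharmonic, $u\le CM(4r)$ on $\mathbb B_{2r}(x)$. Its subgradients on $\mathbb B_r(x)$ are therefore bounded by $CM(4r)/r$, so
$$\omega_r^\phi(x)\le Cr^{1-d}\Delta\phi(\mathbb B_{4r}(x)).$$
Integration over $U$ gives the bound $Cr\,\Delta\phi(U+\mathbb B_4)$. This is at most $Cr$ because $\phi$ is $1$-Lipschitz. Summing over unit cubes with the weights $\sup_Up_+$ proves the second claim. ∎

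### A.1 Proof of Proposition 3.1

In this proof, $\Lambda$ denotes a factor $C(\log N)^C$ that may change from line to line. By (1),
$$\sup_{\mathbf y}R_{\mathbf y}(\mathbf X)\le\frac2N\sum_i|X_i|+C,\tag{7}$$
so we may assume that $N$ is large when proving (3). Choose $L=C\sqrt{\log N}\ge1$ with $\int_{|x|>L}(1+|x|)(p+\sqrt p)\,dx\le N^{-3}$. Define the local spacing
$$\ell(x)=\min\{1,(Np(x))^{-1/d}\}.$$

**Oscillation at the local spacing:** We claim that for $\phi\in\mathcal K$ and $\lambda\ge1$,
$$\int\ell(x)\,\omega^\phi_{\lambda\ell(x)}(x)\,d\bar\mu(x)\le\lambda\Lambda N^{-2/d}.\tag{8}$$
Since $d\ge2$, we have $p\ell^2\le p^{1-2/d}N^{-2/d}\le CN^{-2/d}$. On the set $\{r/2<\ell\le r\}$, it follows that $p\ell\le CN^{-2/d}/r$. By Lemma A.1, the part of this set inside $\mathbb B_L$ contributes at most $C\lambda L^dN^{-2/d}$. Only $O(\log N)$ dyadic values of $r$ occur, and the complement of $\mathbb B_L$ contributes at most $2N^{-3}$. This proves (8).

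**A weighted Poincaré inequality:** By (5), there is a constant radius $K$ such that
$$-\operatorname{div}(x\sqrt p)\ge\sqrt p-C\mathbf 1_{\mathbb B_K}.$$
Let $f$ be Lipschitz with Lebesgue mean zero on $\mathbb B_K$. Multiply by $|f|$, integrate by parts and apply the $L^1$ Poincaré inequality on $\mathbb B_K$. This gives
$$\int|f|\sqrt p\,dx\le C\int(1+|x|)\,|\nabla f|\sqrt p\,dx.\tag{9}$$

**A uniform bound on the fluctuation:** We show that, with probability at least $1-CN^{-2}$, all $f=\phi-\psi$ with $\phi,\psi\in\mathcal K$ satisfy
$$|Df|\le\Lambda_0\int\ell\,|\nabla f|\,d\bar\mu+\Lambda N^{-2/d},\tag{10}$$
where $\Lambda_0\ge1$ is a fixed factor of the form $\Lambda$.

Cover $\mathbb B_L$ by at most $\Lambda$ grid cubes $Q$ of side $1/L$. By (5), $p$ varies by a bounded factor on each of them. Call $Q$ *heavy* if $N\bar\mu(Q)\ge1$ and *light* otherwise. Subdivide each heavy cube dyadically until its smallest subcubes $q$ satisfy $N\bar\mu(q)\asymp1$. Their side is comparable to both $\ell$ and $(Np)^{-1/d}$ on $Q$. There are at most $CN$ cubes in total, in $O(\log N)$ generations.

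By Bernstein's inequality and a union bound, the following holds with probability at least $1-CN^{-2}$: all points lie in $\mathbb B_L$, and all these cubes satisfy
$$|D\mathbf 1_q|\le C\log N\,\big(\sqrt{\bar\mu(q)/N}+1/N\big).$$
For heavy cubes and their subcubes, the term $1/N$ can be absorbed into the square root. We work on this event.

Subtract a constant from $f$ so that (9) applies. Then $|f(x)|\le C(1+|x|)$. The light cubes and the uncovered region therefore contribute at most $\Lambda/N$ to $|Df|$. On a heavy cube, write $f_q$ for the Lebesgue mean of $f$ on $q$ and $q'$ for the parent of $q$. Then
$$f\mathbf 1_Q=f_Q\mathbf 1_Q+\sum_{q\subsetneq Q}(f_q-f_{q'})\mathbf 1_q+\sum_{q\text{ smallest}}(f-f_q)\mathbf 1_q .$$
We estimate the three parts in turn.

For the first part, use (9), the choice of $L$ and the pointwise bound $\sqrt{p/N}\le\ell p+1/N$:
$$\sum_{Q\text{ heavy}}|f_Q|\,|D\mathbf 1_Q|\le\Lambda N^{-1/2}\int|f|\sqrt p\,dx\le\Lambda\int\ell\,|\nabla f|\,d\bar\mu+\frac\Lambda N .$$

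For the second part, let $q$ have side $r$. The Poincaré inequality gives $|f_q-f_{q'}|\le Cr^{1-d}\int_{q'}|\nabla f|\,dx$, and we have $\sqrt{\bar\mu(q)/N}\asymp p\,(r\ell)^{d/2}$ on $Q$. Since $r\ge c\ell$ and $d\ge2$, we also have $r^{1-d/2}\ell^{d/2}\le C\ell$. Hence
$$|f_q-f_{q'}|\,|D\mathbf 1_q|\le C\log N\int_{q'}\ell\,|\nabla f|\,d\bar\mu .$$
Summing over all cubes and generations gives at most $\Lambda\int\ell|\nabla f|\,d\bar\mu$.

For the third part, a smallest cube $q$ has empirical mass at most $C\log N\,\bar\mu(q)$. For almost every $x\in q$,
$$\sup_q|f-f_q|\le C\ell(x)\big(|\nabla f(x)|+\omega^\phi_{C\ell(x)}(x)+\omega^\psi_{C\ell(x)}(x)\big).$$
Average this over $x\in q$ with respect to $\bar\mu$, sum over $q$ and apply (8). This completes the proof of (10).

**Absorbing the fluctuation by duality:** Fix $\mathbf y$, let $\phi=\phi_{\mathbf y}$, and let $\psi\in\mathcal K$ minimize (1) for the pair $(\mathbf X,\mathbf y)$. With $f=\phi-\psi$,
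$$R_{\mathbf y}(\mathbf X)=\frac1N\sum_if(X_i)-\int(\psi^*-\phi^*)(\nabla\phi)\,d\bar\mu .$$
Set $v=\Lambda_0\ell\,\nabla f/|\nabla f|$, with $v=0$ where $\nabla f=0$. Testing the supremum that defines $\psi^*$ at the point $x+v(x)$ and using (6), we obtain
$$(\psi^*-\phi^*)(\nabla\phi(x))\ge f(x)+\langle\nabla f(x),v(x)\rangle-|v(x)|\,\omega^\psi_{|v(x)|}(x).$$
Therefore
$$R_{\mathbf y}(\mathbf X)\le Df-\Lambda_0\int\ell\,|\nabla f|\,d\bar\mu+\Lambda_0\int\ell\,\omega^\psi_{\Lambda_0\ell}\,d\bar\mu\le\Lambda N^{-2/d}$$
by (10) and (8), simultaneously for all $\mathbf y$. By (7) and Cauchy–Schwarz, the exceptional event contributes at most $C/N$ to the expectation. This proves (3).

**The centred remainder:** Let $G(x,y)=\phi(x)+\phi^*(y)-\langle x,y\rangle\ge0$. Then
$$R_{\mathbf y}(\mathbf x)=\min_P\frac1N\sum_iG(x_i,y_{P(i)}).$$
This function is Lipschitz. Almost everywhere, its gradient in $x_i$ is $(\nabla\phi(x_i)-y_{P(i)})/N$ for a minimizing $P$. Testing $\phi^*(y)$ at points $x+v$ with $|v|=r$ and using (6) shows that
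$$|\nabla\phi(x)-y|\le G(x,y)/r+\omega_r^\phi(x).$$
The left-hand side is also at most $2$. Hence, for every $r>0$,
$$|\nabla R_{\mathbf y}(\mathbf x)|^2\le\frac2N\Big(\frac{R_{\mathbf y}(\mathbf x)}r+\frac1N\sum_i\omega^\phi_r(x_i)\Big).$$
By Lemma A.1 and Bernstein's inequality, the last average has $L^k$ norm at most $C(r+k/N)$ at $\mathbf x=\mathbf X$.

We apply the Gaussian inequality $\|F-\mathbb EF\|_{L^k}\le C\sigma\sqrt k\,\||\nabla F|\|_{L^k}$, see [21]. Put $A=\|\tilde R_{\mathbf y}(\mathbf X)\|_{L^k}$, so that $\|R_{\mathbf y}(\mathbf X)\|_{L^k}\le\varepsilon_N+A$. Choosing $r=\sqrt{\varepsilon_N+A}$ gives
$$A^2\le C\,\frac kN\Big(\sqrt{\varepsilon_N}+\sqrt A+\frac kN\Big).$$
Solving for $A$ yields (4). ∎

### A.2 Proof of Theorem 3.2

**Decomposition of the batch cost:** Set
$$S(\tau)=\sum_bD_{\mathbf X^b}\phi_{\mathbf Y^{\tau(b)}},\qquad\mathcal E=\sum_b\max_{b'}\big|\tilde R_{\mathbf Y^{b'}}(\mathbf X^b)\big| .$$
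By (2), $\tau_{\rm LD}$ maximizes $S$, and
$$T(\tau):=\sum_bW_2^2(\mathbf X^b,\mathbf Y^{\tau(b)})=T_0-2S(\tau)+2\sum_b\tilde R_{\mathbf Y^{\tau(b)}}(\mathbf X^b),\tag{11}$$
where $T_0$ does not depend on $\tau$. Taking $\tau=\mathrm{id}$ shows $\mathbb ET_0=B\,\mathcal C^{\rm ind}$. The optimality of the two rules gives
$$0\le T(\tau_{\rm LD})-T(\tau_{\rm W})\le4\mathcal E,\qquad0\le S(\tau_{\rm LD})-S(\tau_{\rm W})\le2\mathcal E.\tag{12}$$

**Comparison of costs:** Since $\mathrm{LD}\le W_2^2\le\mathrm{LD}+2\sup_{\mathbf y}R_{\mathbf y}$, estimate (3) gives $\mathcal C_B^{\rm LD}-\mathcal C_B^{\rm W}\le2\varepsilon_N$. For $k=2+\log B$, conditioning on the targets gives
$$\mathbb E\mathcal E/B\le B^{1/k}\sup_{\mathbf y}\|\tilde R_{\mathbf y}(\mathbf X)\|_{L^k},\qquad B^{1/k}\le e.$$
If $k\le N$, the second bound in part 1 follows from (4) and (12). If $k>N$, then $\beta\ge c$, and the bound holds because all costs are bounded by a constant. We also record that, uniformly over all targets,
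$$\sqrt N\,\mathbb E\mathcal E\to0\qquad\text{for fixed }B.\tag{13}$$

**Different shapes have different potentials:** Let $W_2(\mathbf y,\mathbf y')\ge\delta$ and $f=\phi_{\mathbf y}-\phi_{\mathbf y'}$. The two gradients couple $\mathbf y$ and $\mathbf y'$, so $\int|\nabla f|^2p_+\,dx\ge\delta^2$. We claim that
$$\operatorname{Var}f(X_i)\ge\min_{m\in\mathbb R}\int(f-m)^2p_-\,dx\ge c_\delta .$$
Otherwise, there are pairs in $\mathcal K$ that obey the gradient bound and for which the minimum tends to zero. By compactness, along a subsequence both members converge locally uniformly to the same convex function. Their gradients then converge almost everywhere, which contradicts the gradient bound by dominated convergence.

The centred variables $f(X_i)-\mathbb Ef(X_i)$ have bounded third absolute moments. The Berry–Esseen theorem therefore gives
$$\sup_{m\in\mathbb R}\mathbb P\big(|\sqrt NDf-m|\le t\big)\le C_\delta\big(t+N^{-1/2}\big),\qquad t>0.\tag{14}$$

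**Agreement of the selected shapes:** Condition on the targets. Let $\tau,\tau'$ be fixed permutations that assign clouds at distance at least $\delta$ to some index $b$. Conditioning further on all sources except $\mathbf X^b$, we obtain from (14) that
$$\mathbb P\big(\sqrt N|S(\tau)-S(\tau')|\le t\big)\le C_\delta(t+N^{-1/2}).$$
By (12), the probability in part 2 is at most
$$(B!)^2C_\delta(t+N^{-1/2})+\mathbb P(2\sqrt N\mathcal E>t).$$
Let $N\to\infty$, use (13), and then let $t\to0$.

**Size of the gain:** Averaging the optimal matchings between all pairs of sources and all pairs of targets gives a feasible plan for the full batch. Hence $\mathcal C_B^{\rm W}\le\mathcal C_2^{\rm W}$ for $B\ge2$. For $B=2$ and the transposition $\tau'$, equations (11) and (13) give
$$\mathcal C^{\rm ind}-\mathcal C_2^{\rm W}=\tfrac14\mathbb E|T(\mathrm{id})-T(\tau')|\ge\tfrac12\mathbb E|S(\mathrm{id})-S(\tau')|-o(N^{-1/2}).$$
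For a $\delta$-spread target and large $N$, this is at least $c_\delta N^{-1/2}$ by (14). The limits in part 3 now follow from part 1, using $\sqrt N\varepsilon_N\to0$ for $d\le3$. ∎

### A.3 Proof of Proposition 3.3

**The exact rule:** Let $f_N=\phi_{\mathbf y^+}-\phi_{\mathbf y^-}$. By compactness of $\mathcal K$ and uniqueness of the limiting potentials, $f_N\to f$ locally uniformly, and the gradients converge almost everywhere. Denote the numerator and denominator under the square root by $s_1^2$ and $s^2$. Then
$$\frac{\sigma^2}N\sum_i|\mathbb E\nabla f_N(X_i)|^2\to s_1^2,\qquad\frac1N\sum_i\operatorname{Var}f_N(X_i)\to s^2>0.$$

Let $e_b\in\{\pm1\}$ be the label of $\mathbf Y^b$, and put $F_b=\sqrt ND_{\mathbf X^b}f_N$. By (11) and (13), uniformly over outer rules,
$$\sqrt N\big(\mathcal C^{\rm ind}-\mathcal C(\tau)\big)=\mathbb E\frac1B\sum_be_{\tau(b)}F_b+o(1).\tag{15}$$
The $F_b$ are independent, have bounded second moments and converge in law to $\mathcal N(0,s^2)$. For the exact rule, (15) therefore tends to $s\kappa_B$. Here
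$$\kappa_B=\mathbb E\max_\tau\frac1B\sum_be_{\tau(b)}G_b>0,$$
with independent standard Gaussians $G_b$.

**The lazy linear rule:** Let $u=(u_i)_i\in\mathbb R^{dN}$ be the unit vector in the direction of the ordered difference $\mathbf y^+-\mathbf y^-$. LLW maximizes $\sum_be_{\tau(b)}G_b$ for $G_b=\langle u,\mathbf Z^b\rangle$. In (15), we may thus replace $F_b$ by $\mathbb E[F_b\mid G_b]$. We now drop the index $b$.

For $u_i\ne0$, put $\zeta_i=\langle u_i,Z_i\rangle/|u_i|$. Expand in orthonormal Hermite polynomials,
$$\mathbb E[f_N(X_i)\mid\zeta_i]-\mathbb Ef_N(X_i)=\sum_{k\ge1}c_{ik}h_k(\zeta_i),\qquad\sum_kc_{ik}^2\le4\sigma^2 .$$
Since $\mathbb E[h_k(\zeta_i)\mid G]=|u_i|^kh_k(G)$, we get
$$\mathbb E[F\mid G]=N^{-1/2}\sum_i\sum_{k\ge1}c_{ik}|u_i|^kh_k(G).$$
The terms with $k\ge2$ have total $L^2$ norm at most $2\sigma N^{-1/2}\sum_i|u_i|^2=2\sigma N^{-1/2}$. By Gaussian integration by parts, the linear term is $t_NG$ with
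$$t_N=\sigma N^{-1/2}\sum_i\langle u_i,\mathbb E\nabla f_N(X_i)\rangle,\qquad|t_N|\le s_1+o(1).$$
So (15) equals $t_N\kappa_B+o(1)$ for LLW, which proves the bound.

**The extreme cases:** For each $a$, the quantity $\sigma^2|\mathbb E\nabla f(a+\sigma Z)|^2$ is the variance of the linear Hermite component of $f(a+\sigma Z)$. Hence $s_1\le s$, and equality forces $f$ to be affine. In that case $\nu^+$ is a translate of $\nu^-$. For pure noise, $\mathbb E\nabla f(\sigma Z)$ is the difference of the two means. ∎

### A.4 Proof of the Upper Bound in Theorem 4.1

We use Bronshtein's theorem [4]: on a fixed ball or cube, uniformly bounded and uniformly Lipschitz convex functions have covering numbers $\log\mathcal N(v)\le Cv^{-d/2}$ in the supremum norm.

The same bound holds for $\mathcal K$ in the norm $\|f\|_*=\sup_x|f(x)|/(1+|x|)^2$. Indeed, cover $\mathcal K$ on each ball $\mathbb B_{2^j}$, $j\ge0$, with accuracy $v4^{j-1}$. After rescaling, the entropies sum to at most $C\sum_j(v2^j)^{-d/2}\le Cv^{-d/2}$.

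The empirical $L^2$ norm is at most $\|\cdot\|_*$ times a random factor of bounded mean. Let $\mathcal F$ be a class of $\|\cdot\|_*$-radius $u\le C$ whose entropy is at most $Cv^{-d/2}$ for $v\le u$. Symmetrization and Dudley's bound need only independence of the points, and they give
$$\mathbb E\sup_{f\in\mathcal F}|Df|\le C\inf_{0\le t\le u}\Big(t+N^{-1/2}\int_t^uv^{-d/4}dv\Big).\tag{16}$$
For $d=4$, this loses a factor $\sqrt{\log N}$. We remove it using the Minty parametrization of monotone graphs, for which see [2].

**Lemma A.2.** *For $d=4$, we have $\mathbb E\sup_{\phi\in\mathcal K}|D\phi|\le C\sqrt{\log N/N}$.*

*Proof.* **Comparison with Moreau envelopes:** Let $\phi_0,\phi_1$ be convex and $1$-Lipschitz. Their envelopes $\psi_i(z)=\min_x\{\phi_i(x)+|x-z|^2/2\}$ are convex, $1$-Lipschitz and have $1$-Lipschitz gradients. We claim that for every unit cube $U$,
$$\|\phi_1-\phi_0\|_{L^2(U)}\le\|\psi_1-\psi_0\|_{L^2(U+\mathbb B)}.\tag{17}$$
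Set $\psi_t=(1-t)\psi_0+t\psi_1$ and $\phi_t(x)=\max_v\{\psi_t(x+v)-|v|^2/2\}$. These functions are convex and agree with the given ones at $t=0,1$. Every maximizer satisfies $v=\nabla\psi_t(x+v)\in\mathbb B$ and $v\in\partial\phi_t(x)$. Thus, for almost every $(t,x)$,
$$\partial_t\phi_t(x)=(\psi_1-\psi_0)(x+\nabla\phi_t(x)).$$
By monotonicity, $x\mapsto x+\nabla\phi_t(x)$ has a $1$-Lipschitz inverse. It therefore pushes Lebesgue measure on $U$ to a measure dominated by Lebesgue measure on $U+\mathbb B$. Integrating in $t$ proves (17).

**Chaining on one cube:** Let $M=\sup_Up$ and $n=NM$. Let $\mathcal K_U$ consist of the convex $1$-Lipschitz functions that vanish at the centre of $U$. We show that
$$\mathbb E\sup_{\phi\in\mathcal K_U}|D(\phi\mathbf 1_U)|\le C\sqrt{M\log N/N}.\tag{18}$$
If $n\le2$, the trivial bound $CM$ suffices. Otherwise, choose an $n^{-1/2}$-net $T\subset\mathcal K_U$ in $L^\infty(U)$ with $0\in T$ and $\log|T|\le Cn$. Passing to $T$ costs at most $2Mn^{-1/2}=2\sqrt{M/N}$.

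Bernstein's inequality gives, for differences $f$ of elements of $T$,
$$\mathbb P\big(|D(f\mathbf 1_U)|>t\big)\le2\exp\Big(-c\min\Big\{\frac{Nt^2}{M\|f\|_{L^2(U)}^2},\frac{Nt}{\|f\|_{L^\infty(U)}}\Big\}\Big).$$
For such increments, generic chaining [23, Theorem 2.2.23] yields
$$\mathbb E\max_{\phi\in T}|D(\phi\mathbf 1_U)|\le C\Big(\sqrt{M/N}\,\gamma_2(T,L^2(U))+N^{-1}\gamma_1(T,L^\infty(U))\Big),$$
where $\gamma_1,\gamma_2$ are Talagrand's functionals. The entropy integral bounds $\gamma_1$ by $C\int_0^C\min\{n,v^{-2}\}\,dv\le C\sqrt n$.

To bound $\gamma_2$, multiply the envelope of $\phi$ by a fixed smooth cutoff that equals one on $U+\mathbb B$. Let $\theta(\phi)=(\theta_k)_{k\in\mathbb Z^4}$ be its coefficients in a real Fourier basis on a larger cube of fixed size. The bound on second derivatives gives $\sum_k(1+|k|)^4\theta_k^2\le C$. By (17) and the majorizing measure theorem [23, Theorem 2.4.1],
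$$\gamma_2(T,L^2(U))\le C\,\mathbb E\max_{\phi\in T}\sum_kg_k\theta_k(\phi),$$
with independent standard Gaussians $g_k$. By Cauchy–Schwarz, the frequencies $|k|\le n^{1/4}$ contribute at most
$$C\Big(\sum_{|k|\le n^{1/4}}(1+|k|)^{-4}\Big)^{1/2}\le C\sqrt{\log n}.$$
The remaining coefficients have $\ell^2$ norm at most $Cn^{-1/2}$, so they contribute at most $Cn^{-1/2}\sqrt{\log|T|}\le C$. This proves (18).

**Summation over cubes:** Let $z_U$ be the centre of $U$. For $\phi\in\mathcal K$, the constant $\phi(z_U)$ adds at most $|z_U|\,\mathbb E|D\mathbf 1_U|\le|z_U|\sqrt{M/N}$ to (18). Since $\sum_U(1+|z_U|)\sup_U\sqrt{p_+}<\infty$, the lemma follows. ∎

We now prove part 1 of the theorem. Bounded values of $N$ can be absorbed into $C_\eta$.

**Dimensions $d\ge4$:** By (1), for every $\mathbf y$,
$$\big|W_2^2(\mathbf X,\mathbf y)-W_2^2(\bar\mu,\mathbf y)-D|\cdot|^2\big|\le2\sup_{\phi\in\mathcal K}|D\phi|.$$
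Hence the costs of any two outer plans differ by at most $4\,\mathbb E\sup_{\mathcal K}|D\phi|$. For $d=4$, apply Lemma A.2 and $\log(N/\log2B)\ge\eta\log N$. For $d\ge5$, apply (16) with $t=N^{-2/d}$.

**Dimensions $d\le3$:** Extend the source batch to independent WoW-optimal pairs $(\mathbf X^b,\tilde{\mathbf Y}^b)$, independent of the target batch. By (2), (3) and $R\ge0$,
$$\mathcal C_B^{\rm LD}-\mathbf W_2^2(\boldsymbol\mu,\boldsymbol\nu)\le2\Big(\mathbb ED_{\mathbf X^1}\phi_{\tilde{\mathbf Y}^1}-\frac1B\mathbb E\max_\tau S(\tau)\Big)+2\varepsilon_N.\tag{19}$$
For $u=C(\log2B)^{-2/d}$, there is a $u$-net of $(\mathcal K,\|\cdot\|_*)$ with $M\le\sqrt B$ elements. Let $\phi^\circ$ be a nearest net element to $\phi$, which we call its label. Estimate (16) and Gaussian concentration give
$$\mathbb E\sup_{\phi\in\mathcal K}|D(\phi-\phi^\circ)|\le CN^{-1/2}u^{1-d/4},\qquad\Big\|\max_{\phi}|D\phi^\circ|\Big\|_{L^2}\le C\sqrt{\frac{\log2M}N}.$$

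The labels of the $\phi_{\tilde{\mathbf Y}^b}$ and of the $\phi_{\mathbf Y^b}$ are two independent samples of size $B$ from the same law on $M$ values. Their empirical laws have expected total variation distance at most $\sqrt{M/B}$. Some permutation therefore matches equal labels except on an expected fraction of at most $B^{-1/4}$ of the indices.

Use this permutation in (19), replace all potentials by their labels, and apply Cauchy–Schwarz on the mismatched indices. The bracket in (19) is then at most
$$CN^{-1/2}\Big(u^{1-d/4}+B^{-1/8}\sqrt{\log2B}\Big)\le CN^{-1/2}(\log2B)^{1/2-2/d}.$$
This proves the bound for all $B$. Finally, $\varepsilon_N\le C_\eta\Omega(N,B)$ when $\log2B\le N^{1-\eta}$. ∎

### A.5 Proof of the Lower Bound in Theorem 4.1

The hard target is a deformation of the source cloud by a potential adapted to that cloud's own fluctuations. We construct the potential by a stopped multiscale sum, following the idea of Ajtai, Komlós and Tusnády [1].

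For dyadic $h\le1$, let $\mathcal G_h$ consist of the smooth functions $g$ with $\|\nabla^2g\|_\infty\le1$ that are compactly supported in the union of the open dyadic subcubes of $[0,1]^d$ of side $h$. Integrating from the faces of these cubes shows $|\nabla g|\le h$ and $|g|\le h^2$.

**Lemma A.3.** *Let $r_j=h2^{-j}$ for $0\le j<J$, and assume $Nr_{J-1}^d\ge1$. There is a measurable, permutation-invariant map $\mathbf x\mapsto g_{\mathbf x}\in\mathcal G_h$ with*
$$\mathbb E\,D_{\mathbf X}g_{\mathbf X}\ge\frac c{\sqrt{JN}}\sum_{j<J}r_j^{2-d/2}.$$

*Proof.* **Coefficients and their moments:** Fix a nonzero $\xi\in C_c^\infty((0,1)^d)$. For a dyadic cube $q=z_q+[0,r_j]^d\subset[0,1]^d$ of generation $j$, put
$$\xi_q(x)=\xi\big((x-z_q)/r_j\big),\qquad s_q=\sqrt{N/r_j^d}\;D\xi_q .$$
The densities of the $X_i$ lie between two positive constants on $[0,1]^d$. Hence $\mathbb Es_q^2\ge c$. Moreover, every bounded $F$ supported in $[0,1]^d$ satisfies
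$$\mathbb E(\sqrt NDF)^4\le C\big(\|F\|_{L^2}^4+N^{-1}\|F\|_{L^4}^4\big).$$

Let $q_i$, $i\in I$, be nested cubes of consecutive generations, and let $|\lambda_i|\le C$. The function $F=\sum_{i\in I}\lambda_ir_i^{-d/2}\xi_{q_i}$ is bounded by $Cr_i^{-d/2}$ at points whose smallest containing cube is $q_i$. Thus $\|F\|_{L^2}^2\le C|I|$ and $\|F\|_{L^4}^4\le CN$, so
$$\mathbb E\Big|\sum_{i\in I}\lambda_is_{q_i}\Big|^4\le C|I|^2.\tag{20}$$
Splitting partial sums into dyadic blocks, we deduce
$$\Big\|\max_j\Big|\sum_{i\le j}\lambda_is_{q_i}\Big|\Big\|_{L^4}\le C\sum_{m\ge0}\big(2^m(J2^{-m})^2\big)^{1/4}\le C\sqrt J.\tag{21}$$

**Stopping:** Let $u_j$ be the sum of $s_qr_i^2\xi_q$ over all cubes $q$ of generations $i\le j$. For a cube $q$ with ancestors $q_0\supset\dots\supset q_j=q$, set
$$V_q=\max_{i\le j}\sup_{q_i}|\nabla^2u_i| .$$
Let $z$ be the centre of $q$. The entries of $\nabla^2u_i(z)$ are partial sums as in (21). For $x\in q_i$,
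$$|\nabla^2u_i(x)-\nabla^2u_i(z)|\le C\sum_{m\le i}|s_{q_m}|\frac{r_i}{r_m}\le C\max_{m\le j}|s_{q_m}|.$$
By (20) and (21), $\mathbb EV_q^4\le CJ^2$.

Call $q$ *good* if $V_q\le\lambda\sqrt J$. By Cauchy–Schwarz and Markov's inequality, $\mathbb E[s_q^2\mathbf 1_{q\text{ not good}}]\le C\lambda^{-2}$. For a large constant $\lambda$, we therefore have $\mathbb E[s_q^2\mathbf 1_{q\text{ good}}]\ge c$. Define
$$g_{\mathbf X}=\frac1{\lambda\sqrt J}\sum_{j<J}\ \sum_{q\text{ good, generation }j}s_qr_j^2\xi_q .$$
Ancestors of good cubes are good. At each point, $\nabla^2g_{\mathbf X}$ is thus either zero or equal to $\nabla^2u_j/(\lambda\sqrt J)$, where $j$ is the generation of the smallest good cube containing the point. Hence $g_{\mathbf X}\in\mathcal G_h$.

Finally, $D(s_qr_j^2\xi_q)=N^{-1/2}r_j^{2+d/2}s_q^2$, and generation $j$ has $r_j^{-d}$ cubes. Taking expectations proves the lemma. ∎

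We now prove part 2 of the theorem.

**Construction of the target:** Let $\chi_0(x)=\frac12\sqrt{1+|x|^2}$. Its gradient has norm at most $1/2$, and it is strongly convex on $[0,1]^d$. For a small constant $c_1>0$, the function $\chi_{\mathbf x}=\chi_0+c_1g_{\mathbf x}$ is therefore convex with gradient in $\mathbb B$. Set
$$\mathbf y(\mathbf x)=\big(\nabla\chi_{\mathbf x}(x_i)\big)_{i=1}^N,$$
and let $\boldsymbol\nu$ be the law of $\mathbf y(\mathbf X)$.

For two clouds $\mathbf x,\mathbf x'$, write $\mathbf y'=\mathbf y(\mathbf x')$. The Fenchel–Young inequality for $\chi_{\mathbf x'}$ gives
$$W_2^2(\mathbf x,\mathbf y')\ge A(\mathbf x)+A'(\mathbf x')-2c_1D_{\mathbf x}g_{\mathbf x'},\tag{22}$$
where
$$A(\mathbf x)=\frac1N\sum_i\big(|x_i|^2-2\chi_0(x_i)\big),\qquad A'(\mathbf x')=\frac1N\sum_i\big(|y_i'|^2-2\chi_{\mathbf x'}^*(y_i')\big)-2c_1\int g_{\mathbf x'}\,d\bar\mu .$$
Both functions are integrable. For $\mathbf x=\mathbf x'$, the identity matching attains equality in (22). With $\bar A=\mathbb EA(\mathbf X)+\mathbb EA'(\mathbf X)$, it follows that
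$$\mathbf W_2^2(\boldsymbol\mu,\boldsymbol\nu)\le\bar A-2c_1\,\mathbb ED_{\mathbf X}g_{\mathbf X}.$$

**What a batch can achieve:** Represent the target batch as $\mathbf Y^b=\mathbf y(\mathbf X'^b)$ with independent copies $\mathbf X'^b$ of the source. Given these copies, Hoeffding's lemma shows that each $D_{\mathbf X}g_{\mathbf X'^b}$ is centred and subgaussian with variance proxy $h^4/N$. By (22), every outer rule satisfies
$$\mathcal C(\tau)\ge\bar A-2c_1\,\mathbb E\max_bD_{\mathbf X}g_{\mathbf X'^b}\ge\bar A-2c_1h^2\sqrt{\frac{2\log B}N}.$$
Consequently,
$$\mathcal C(\tau)-\mathbf W_2^2(\boldsymbol\mu,\boldsymbol\nu)\ge2c_1\Big(\mathbb ED_{\mathbf X}g_{\mathbf X}-h^2\sqrt{\frac{2\log B}N}\Big).\tag{23}$$

**Choice of scales:** Let $K$ be a large constant and $c_0=2^{-d}/K$.

- For $d\le3$, take $J=1$ and $K\log2B\le h^{-d}<2^dK\log2B$.
- For $d=4$, take $h$ in the same way and $J$ maximal subject to $Nr_{J-1}^4\ge1$. Then $J\asymp\log(N/\log2B)$.
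- For $d\ge5$, take $J=1$ and $2^{-d}N<h^{-d}\le N$.

In each case, $K\log2B\le h^{-d}\le N$, and Lemma A.3 gives
$$\mathbb ED_{\mathbf X}g_{\mathbf X}\ge c\sqrt{J/N}\;h^{2-d/2}$$
with $c$ independent of $K$. The subtracted term in (23) is at most $\sqrt{2/(KN)}\,h^{2-d/2}$. For large $K$, it is at most half of the first term. Since $\sqrt{J/N}\,h^{2-d/2}\asymp\Omega(N,B)$ in all three cases, the proof is complete. ∎

## B Related Work

**Minibatch optimal transport.** Boïté, Delon and Nadjahi [3] prove an excess cost of order at most $1/B$ for a Gaussian source and a fixed finite target. Jeon [15] obtains sharp asymptotics for the plan in the semidiscrete setting, and Chen and Levine [6] study gradient variance and integration error as the batch grows. These works treat Euclidean costs with a fixed target. Theorem 4.1 treats the nested cost, uniformly over targets and over the ambient dimension $dN$. Its slow decay in $B$ is compatible with faster rates for each fixed finite dataset.

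**Precomputed couplings.** Linearized OT represents a measure by its transport map from a reference [25], and stability of these maps and their potentials is studied in [9]. LLW [20] adapts this idea to nested flow matching, and the lazy dual cost follows its strategy of one offline solve per data cloud. It stores a potential relative to $\bar\mu$ in place of a matching to $\mathbf a$. Hui et al. [13] precompute inner couplings without an outer matching. Mousavi-Hosseini et al. [19] precompute semidiscrete weights with one weight per data sample. Our weights belong to the points within each cloud and serve to evaluate the outer cost.

**Empirical transport costs.** The expansion (2) underlies the central limit theorem of del Barrio and Loubes [8]. For a fixed target and identically distributed points, they show that the centred remainder is $o(N^{-1/2})$. Bias bounds under smoothness assumptions appear in [18], and further limit theorems for costs and potentials appear in [11, 14]. Chizat et al. [7] use Bronshtein's entropy bound for the quadratic cost, where dimension four is likewise critical. Proposition 3.1 and Lemma A.2 supply the versions of these estimates needed here, for non-identically distributed points and uniformly over nonsmooth targets. The contribution of this paper lies in the resulting outer coupling and in the matching upper and lower bounds for its batch size.
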